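# An existence result for gradients with a prescribed distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which probability measures are exactly the distribution of a gradient with given boundary values. For vector-valued maps we prove that strict Jensen inequalities are sufficient. The measure must be carried by the closure of a bounded domain of matrices satisfying a cone condition, its support must contain the boundary, and the test functions are those quasiconvex on that domain. Consequently, every compactly supported homogeneous gradient Young measure becomes an exact gradient distribution after convolution with an isotropic Gaussian. For scalar functions and integrands of $p$-growth depending only on the gradient, we obtain necessary and sufficient conditions for solvability of nonconvex minimax problems, both for one affine datum and for all data.

*Mathematics Subject Classification:* 49J45, 49J35, 35R70, 47J20.
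*Key words and phrases:* gradient Young measures, convex integration, minimax variational problems.

## 1. Introduction

Variational inequalities with a supremum over a set of parameters were studied by Inoan and Kolumbán [13]. They arise as optimality conditions for problems of the form

$$\max_{\lambda\in\Lambda}\int_\Omega L(\lambda,x,u,\nabla u)\,dx\to\min,\qquad u\in K. \tag{1}$$

The existence theorem of [13] assumes strict monotonicity, which corresponds to strict convexity of $L$ in the gradient. We want to know what decides existence without convexity, for integrands $L(\lambda,\nabla u)$.

For such integrands the functional depends only on the *gradient distribution*

$$\mu_u(E)=\frac{|\{x\in\Omega:\nabla u(x)\in E\}|}{|\Omega|}.$$

Conversely, let $\nu$ be a compactly supported probability measure. Let $\Lambda$ be the set of $1$-Lipschitz functions bounded by $1$, and put

$$L(\lambda,\xi)=\operatorname{dist}(\xi,\operatorname{supp}\nu)^2+\lambda(\xi)-\int\lambda\,d\nu .$$

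The functional in (1) is then nonnegative, and it vanishes exactly when $\mu_u=\nu$. So infinite parameter sets lead to the question of which measures are gradient distributions.

For affine boundary values, the *limits* of gradient distributions were characterized by Kinderlehrer and Pedregal [14] through Jensen's inequality for quasiconvex functions. Related approximation theorems for Gaussian images of surfaces are in [4], [9]. Convex integration [8], [15], [17] gives maps whose gradient lies exactly in a given set, and staircase constructions [2] control the tail of the distribution up to constant factors. Alberti's theorem [1] prescribes the gradient outside a small set. We know of no earlier general criterion for attaining a prescribed distribution exactly in the vector-valued case.

Our main result, Theorem 10, gives such a criterion. Let $O$ be a bounded domain of matrices satisfying a cone condition, for instance a $C^1$ domain. Suppose that $\partial O\subset\operatorname{supp}\nu\subset\overline O$. If Jensen's inequality holds for the functions quasiconvex on $O$ (in the sense of Section 2), and is strict except for null Lagrangians, then $\nu$ is the gradient distribution of a Lipschitz map. The measure may be atomic or singular.

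Among densities on a ball with barycenter at its center, bounded above and away from zero, the criterion covers the whole relative interior of the set of gradient Young measures (Corollary 11). Strictness cannot be omitted (Example 12). We do not classify the equality cases.

Section 2 contains the hypotheses and auxiliary results, and Section 3 the main theorem. Section 4 treats scalar functions, for which no condition on the boundary of the support is needed, and applies the result to (1). For a single parameter, the resulting Theorem 15 gives back, under $p$-growth, the criteria of Cellina [5], Friesecke [11] and Sychev [20].

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set. Put $\mathbb M=\mathbb R^{m\times n}$, with the Euclidean norm, and $N=mn$. We write $W_0^{1,\infty}(\Omega)$ for the Lipschitz maps on $\mathbb R^n$ that vanish outside $\Omega$. A map is *piecewise affine* if it is locally affine on an open set of full measure. The space $\mathcal N$ of *null Lagrangians* is spanned by the constants and the minors.

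Given a map $g$ and a probability measure $\nu$ on $\mathbb M$, we consider the problem:

$$\text{find } u\in g+W_0^{1,\infty}(\Omega;\mathbb R^m)\text{ such that }\mu_u=\nu. \tag{2}$$

By a *homogeneous gradient Young measure* with barycenter $A$ we mean a weak limit of gradient distributions of uniformly Lipschitz maps in $Ax+W_0^{1,\infty}((0,1)^n)$.

**Theorem 1** (Kinderlehrer–Pedregal [14])**.** *A compactly supported probability measure $\nu$ is a homogeneous gradient Young measure with barycenter $A$ if and only if $\int f\,d\nu\ge f(A)$ for every quasiconvex $f:\mathbb M\to\mathbb R$.*

We use the following standard facts (see [7], [8], [15]).

**(F1)** For $M\in\mathcal N$ and $u\in W^{1,\infty}(\Omega)$, the integral $\int_\Omega M(\nabla u)$ does not change if an element of $W_0^{1,\infty}(\Omega)$ is added to $u$. A function on a connected open subset of $\mathbb M$ that is affine on all rank-one segments coincides with an element of $\mathcal N$. (It is separately affine, hence a polynomial, so the usual global statement applies.)

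**(F2)** A real function $f$ on an open set that is convex on rank-one segments is locally Lipschitz. If $S'$ is a compact neighbourhood of a compact set $S$, its Lipschitz constant on $S$ is at most $C(S,S')\max_{S'}|f|$.

**(F3)** Let $D$ be bounded, open and convex, and let $\varphi\in W_0^{1,p}(D)$. Every bounded open set $G$ is covered, up to a null set, by small disjoint sets $x_i+r_iD\subset G$. The copies $r_i\varphi((x-x_i)/r_i)$ form an element of $W_0^{1,p}(G)$ with the same gradient distribution. If $\varphi$ is bounded, this element can be made uniformly small.

**(F4)** Let $g\in W^{1,\infty}(\Omega)$ have its gradient in a compact convex set. Then $g$ is the limit, uniformly and in $W^{1,1}$, of piecewise affine maps in $g+W_0^{1,\infty}(\Omega)$ with gradients in any given neighbourhood of that set.

**(F5)** Let $\operatorname{rank}(A'-A'')=1$ and $0<t<1$. There are piecewise affine maps with boundary values $(tA'+(1-t)A'')x$ whose gradients stay arbitrarily near $[A',A'']$ and equal $A'$ and $A''$ on volume fractions arbitrarily near $t$ and $1-t$.

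We fix a set $O\subset\mathbb M$ satisfying the following hypotheses.

**(H1)** $O$ is nonempty, bounded, open and connected.

**(H2)** For each point of $\partial O$ there are a neighbourhood $V$ and a basis $d_1,\dots,d_N$ of $\mathbb M$, consisting of rank-one matrices, such that

$$k+\sum_i s_id_i\in O\qquad\text{for all }k\in V\cap\overline O,\quad s\in[0,1]^N\setminus\{0\}.$$

For every $e\ne0$, the rank-one matrices $d$ with $d\cdot e<0$ span $\mathbb M$. Taking for $e$ the outer normal shows that $C^1$ domains satisfy (H2).

For $A\in O$, let $\mathcal S(A)$ be the set of gradient distributions of those piecewise affine maps in $Ax+W_0^{1,\infty}((0,1)^n)$ whose gradient lies in a compact subset of $O$. These measures are atomic. By (F3), they can be realized on every bounded open set, and $\mathcal S(A)$ is convex. Also, replacing finitely many atoms $\delta_{A_j}$ of an element of $\mathcal S(A)$ by elements of $\mathcal S(A_j)$ gives an element of $\mathcal S(A)$.

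Let $\mathcal Q$ be the set of Borel functions $f:\overline O\to(-\infty,+\infty]$ with these two properties:

**(Q1)** $f$ is finite and continuous on $O$, and $f(A)\le\int f\,d\mu$ for all $A\in O$ and $\mu\in\mathcal S(A)$;

**(Q2)** $f$ is convex on every rank-one segment $[k,\xi]$ with $(k,\xi]\subset O$.

By (F5), (Q1) implies convexity on rank-one segments in $O$. So (Q2) only says that the boundary values are at least the limits along such segments. The set $\mathcal Q$ is a convex cone, closed under finite maxima. It contains the restrictions of all quasiconvex functions, and in particular $\mathcal N$.

Our hypotheses on the data are the following.

**(H3)** $g\in W^{1,\infty}(\Omega;\mathbb R^m)$, and $\nabla g$ lies almost everywhere in a compact convex subset of $O$.

**(H4)** $\partial O\subset\operatorname{supp}\nu\subset\overline O$.

**(H5)** $\int f\,d\nu\ge\int f\,d\mu_g$ for every $f\in\mathcal Q$, with equality only if $f$ coincides on $O$ with a null Lagrangian.

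For $g(x)=Ax$, the right-hand side in (H5) is $f(A)$.

If $\mu$ is a probability measure with compact support in $O$, we write $\mu\prec\nu$ when (H4) holds and (H5) holds with $\mu$ in place of $\mu_g$. In that case $\mu$ and $\nu$ give the same integral to every null Lagrangian.

The second part of the next lemma is in the spirit of the stability results for rank-one convex hulls in [15].

**Lemma 2.** *There is a compact set $S_0\subset O$ such that $f\ge-3\max_{S_0}|f|$ on $\overline O$ for every $f\in\mathcal Q$. If (H4) holds, then for each compact $S\subset O$ there is a constant $C_S$ such that*

$$\max_S f\le C_S\int f^+\,d\nu\qquad(f\in\mathcal Q).$$

*Proof.* Cover $\partial O$ by finitely many open balls $V_j$ such that (H2) holds on $\overline V_j$, with bases $(d_i^j)_i$. Let $S_0$ consist of $\overline O\setminus\bigcup_jV_j$ and of the points

$$k+\sum_i s_id_i^j,\qquad k\in\overline V_j\cap\overline O,\quad s\in[0,1]^N,\quad\max_is_i\ge\tfrac12 .$$

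This is a compact subset of $O$. For $k\in V_j\cap\overline O$, (Q2) gives $f(k)\ge2f(k+d_1^j/2)-f(k+d_1^j)$. The first assertion follows.

For the second, it suffices to consider $S=\{\xi\in O:\operatorname{dist}(\xi,\partial O)\ge\delta\}$ with $\delta$ small, so that $S\supset S_0$. By rank-one convexity, $f$ attains its maximum over $S$ on $\partial S$.

Let $\xi\in\partial S$, and take $k_0\in\partial O$ with $|k_0-\xi|=\delta$. Some $V_j$ contains a ball about $k_0$ whose radius is independent of $k_0$ and $\delta$. Write $d_i=d_i^j$ and $d=\sum_id_i$. For a suitable constant $C$ and small $\delta$,

$$k_0=(\xi-C\delta d)+\sum_is_id_i\qquad\text{with }s\in(0,1)^N .$$

Since $k_0\notin O$, (H2) gives $\xi-C\delta d\notin\overline O$. Hence $\xi=k+td$ for some $k\in\partial O\cap V_j$ and $0<t<1$.

It follows that there are neighbourhoods $U_\xi$ of $\xi$ and $W_\xi\subset V_j$ of $k$ such that, for all $\xi'\in U_\xi$ and $k'\in W_\xi\cap\overline O$, we have $\xi'=k'+\sum_is_id_i$ with $s\in(0,1)^N$. All vertices of the parallelotope $k'+\sum_i[0,1]d_i$ other than $k'$ lie in $S_0$. Convexity in each direction $d_i$ gives

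$$f(\xi')\le\theta f(k')+(1-\theta)\max_Sf,\qquad\theta=\prod_i(1-s_i)>0 .$$

So, if the maximum over $S$ is attained in $U_\xi$, then $f\ge\max_Sf$ on $W_\xi\cap\overline O$. Finitely many sets $U_\xi$ cover $\partial S$, and each $W_\xi$ has positive $\nu$-measure by (H4). This proves the estimate. □

**Lemma 3.** *Let $f_i\in\mathcal Q$ be locally uniformly bounded on $O$. After passing to a subsequence, $f_i$ converges locally uniformly on $O$, the function $f=\liminf f_i$ belongs to $\mathcal Q$, and $\int f\,d\nu\le\liminf\int f_i\,d\nu$ for every probability measure $\nu$ on $\overline O$.*

*Proof.* The subsequence exists by (F2) and the Arzelà–Ascoli theorem. By Lemma 2, the $f_i$ have a common lower bound on $\overline O$, so Fatou's lemma applies. Property (Q1) passes to locally uniform limits. Each convexity inequality in (Q2) involves at most one boundary point, so it passes to the lower limit. □

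For compact $S\subset O$, put $\|f\|_S=\min_{M\in\mathcal N}\max_S|f-M|$.

**Lemma 4.** *If $\mu\prec\nu$, then for every compact $S\subset O$ there is a constant $C_S$ such that*

$$\|f\|_S\le C_S\Big(\int f\,d\nu-\int f\,d\mu\Big)\qquad(f\in\mathcal Q).$$

*Proof.* We may assume that $S\supset S_0\cup\operatorname{supp}\mu$. Suppose the estimate fails. After scaling and subtracting null Lagrangians, we get $f_i\in\mathcal Q$ with

$$\max_S|f_i|=\|f_i\|_S=1,\qquad\int f_i\,d\nu-\int f_i\,d\mu\to0 .$$

By Lemma 2, $f_i\ge-3$. Thus $\int f_i^+\,d\nu$ is bounded, and the same lemma shows that $(f_i)$ is locally uniformly bounded. Lemma 3 gives $f\in\mathcal Q$ with $\|f\|_S=1$ and $\int f\,d\nu\le\int f\,d\mu$. This contradicts $\mu\prec\nu$. □

**Lemma 5.** *If $\delta_A\prec\nu$, $f\in\mathcal Q$ and $w\in C(\overline O)$, then*

$$\inf_{\mu\in\mathcal S(A)}\int(f+w)\,d\mu\le\int(f+w)\,d\nu .$$

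*Proof.* Put $F(\xi)=\inf_{\mu\in\mathcal S(\xi)}\int(f+w)\,d\mu$ for $\xi\in O$, and $F=f+w$ on $\partial O$. Then $F$ is bounded below and $F\le f+w$.

Let $\sum_jt_j\delta_{A_j}\in\mathcal S(\xi)$. Replacing the first $l$ atoms gives

$$F(\xi)\le\sum_{j\le l}t_jF(A_j)+\sum_{j>l}t_j(f+w)(A_j).$$

Letting $l\to\infty$, we obtain the inequality in (Q1) for $F$. By (F5) and (F2), $F$ is rank-one convex and continuous on $O$.

Along a rank-one segment in $O$ that ends at $k\in\partial O$, the limit of $F$ is at most that of $f+w$, and hence at most $F(k)$. Thus $F\in\mathcal Q$, and

$$F(A)\le\int F\,d\nu\le\int(f+w)\,d\nu .\qquad\square$$

A *finite laminate* with barycenter $A$ is obtained from $\delta_A$ by finitely many splittings of atoms along rank-one segments contained in $O$, each preserving the barycenter. Such a measure $\omega$ satisfies $\int f\,d\omega\ge f(A)$ for $f\in\mathcal Q$.

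**Lemma 6.** *Let $A\in O$ and let $S\subset O$ be compact. There are $b>0$ and a compact set $S'\subset O$ such that every $\xi\in S$ is an atom of mass at least $b$ of a finite laminate with barycenter $A$ and support in $S'$.*

*Proof.* Cover $S$ by finitely many closed coordinate cubes contained in $O$. Join $A$ to the center of each cube by a polygonal path $P_0=A,P_1,\dots,P_r$ in $O$ with edges parallel to the axes. Successively split $P_i$ into $P_{i+1}$ and $P_i-\tau(P_{i+1}-P_i)$, with $\tau>0$ small. This puts positive mass at the center. If $\xi$ is in the cube, symmetric splittings in the $N$ coordinates move at least the fraction $2^{-N}$ of this mass to $\xi$. □

## 3. The main result

We use twice a special case of the minimax theorem of Ky Fan.

**Lemma 7** ([10])**.** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $Y$ be a nonempty convex set. Let $\Gamma:X\times Y\to\mathbb R$ be affine in each variable and continuous in the first. Then $\max_X\inf_Y\Gamma=\inf_Y\max_X\Gamma$.*

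The first application gives a piecewise affine map that uses almost all the variance of $\nu$ and still has its distribution strictly below $\nu$.

**Lemma 8.** *If $\delta_A\prec\nu$ and $\varepsilon>0$, there is $\mu\in\mathcal S(A)$ such that $\mu\prec\nu$ and*

$$\int|\xi|^2\,d\mu\ge\int|\xi|^2\,d\nu-\varepsilon .$$

*Proof.* Put $J(f)=\int f\,d\nu-f(A)$ and $\kappa=1+J(|\cdot|^2)$. Fix a closed ball $B\subset O$. Let $X\subset C(O)\times\mathbb R$ consist of the pairs $(f|_O,a)$ such that $f\in\mathcal Q$ is orthogonal to $\mathcal N$ in $L^2(B)$ and

$$\int f\,d\nu\le a\le f(A)+\kappa .$$

This set is convex and nonempty. For its elements, Lemma 4 bounds $\|f\|_S$ for each compact $S\supset B$, and the orthogonality then bounds $\max_S|f|$. Also $f(A)\le a\le f(A)+\kappa$. By Lemma 3, $X$ is compact for locally uniform convergence.

For $\mu\in Y=\mathcal S(A)$, define

$$\Gamma((f,a),\mu)=\int(f-|\xi|^2)\,d\mu-a+\int|\xi|^2\,d\nu .$$

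This is continuous on $X$, since $\mu$ has compact support in $O$. By Lemma 5, $\inf_Y\Gamma\le0$ at every point of $X$.

Let $0<\eta<1/2$. Lemma 7 gives $\mu_0\in\mathcal S(A)$ such that

$$\int(f-|\xi|^2)\,d\mu_0\le\int(f-|\xi|^2)\,d\nu+\eta\qquad\text{whenever }f\in\mathcal Q,\ J(f)\le\kappa . \tag{3}$$

We have dropped the orthogonality condition, because $\mu_0$ and $\nu$ agree on $\mathcal N$.

For $f=0$, (3) gives $\int|\xi|^2d\mu_0\ge\int|\xi|^2d\nu-\eta$. Next apply (3) to $f+|\cdot|^2$, where $J(f)\le1$. By homogeneity,

$$\int f\,d\mu_0\le\int f\,d\nu+\eta J(f)\qquad(f\in\mathcal Q).$$

Set $\mu=(1-2\eta)\mu_0+2\eta\delta_A\in\mathcal S(A)$. Then $\int f\,d\nu-\int f\,d\mu\ge\eta J(f)$ for all $f\in\mathcal Q$, so $\mu\prec\nu$. For small $\eta$, the required bound on the second moment holds as well. □

The second application divides $\nu$ among the affine pieces. It is a version of the Blackwell–Strassen decomposition [3], [19] that preserves strictness.

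**Lemma 9.** *Let $\mu=\sum_jt_j\delta_{A_j}\prec\nu$, with all $t_j>0$. There are probability measures $\nu_j$ such that $\nu=\sum_jt_j\nu_j$ and $\delta_{A_j}\prec\nu_j$ for all $j$.*

*Proof.* Put $\Delta(f)=\int f\,d\nu-\int f\,d\mu$. Choose a sequence $(I_l)_{l\ge1}$ dense in the set of closed rank-one segments in $O$.

Fix $j$. For $l\ge1$, Lemma 6 provides a finite laminate $\omega_{jl}$ with barycenter $A_j$ whose last step splits the midpoint of $I_l$ into its endpoints. We also average with respect to $\mu$ the laminates of Lemma 6 for $A=A_j$ and $S=\operatorname{supp}\mu$. This gives a probability measure $\omega_{j0}\ge b_j\mu$, with $b_j>0$ and compact support in $O$. By Lemma 4,

$$0\le\int f\,d\omega_{jl}-f(A_j)\le C_{jl}\Delta(f)\qquad(f\in\mathcal Q,\ l\ge0).$$

Choose $\theta_{jl}>0$ with $\sum_l\theta_{jl}(1+C_{jl})\le1/2$, and put

$$\mu_j=\delta_{A_j}+\sum_l\theta_{jl}(\omega_{jl}-\delta_{A_j}).$$

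This is a probability measure, and

$$f(A_j)\le\int f\,d\mu_j\le f(A_j)+\tfrac12\Delta(f). \tag{4}$$

If the first inequality is an equality, then $f$ is affine on every $I_l$. By continuity and (F1), it is then a null Lagrangian on $O$.

Let $c_j=\theta_{j0}b_j$, $c=\sum_jt_jc_j\le1/2$ and $\mu_j'=\mu_j-c_j\mu\ge0$. For $f\in\mathcal Q\cap L^1(\nu)$, (4) gives

$$\sum_jt_j\int f\,d\mu_j'\le(1-c)\int f\,d\mu+\tfrac12\Delta(f)\le(1-c)\int f\,d\nu . \tag{5}$$

Let $X$ be the set of sequences $(h_j)$ in $L^\infty(\nu)$ with $h_j\ge0$ and $\sum_jh_j\le1-c$. It is compact in the product of the weak* topologies. Let $Y$ be the set of sequences $(f_j)$ in $\mathcal Q\cap L^1(\nu)$ with finitely many nonzero terms, each term regarded as an element of $C(O)\times L^1(\nu)$. Define

$$\Gamma=\sum_j\Big(\int f_jh_j\,d\nu-t_j\int f_j\,d\mu_j'\Big).$$

For $(f_j)\in Y$, the function $\hat f=\max(0,f_1,f_2,\dots)$ belongs to $\mathcal Q\cap L^1(\nu)$. Applying (5) to $\hat f$, we get

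$$\max_X\Gamma=(1-c)\int\hat f\,d\nu-\sum_jt_j\int f_j\,d\mu_j'\ge0 .$$

By Lemma 7, there is $(h_j)\in X$ such that

$$\int fh_j\,d\nu\ge t_j\int f\,d\mu_j'\qquad\text{for all }j\text{ and all }f\in\mathcal Q\cap L^1(\nu).$$

Taking $f=\pm1$ gives $\int h_j\,d\nu=t_j(1-c_j)$. Hence $\sum_jh_j=1-c$ almost everywhere.

The measures $\nu_j=(h_j/t_j+c_j)\nu$ are therefore probabilities with $\sum_jt_j\nu_j=\nu$. They have the same support as $\nu$. For $f\in\mathcal Q\cap L^1(\nu)$,

$$\int f\,d\nu_j\ge\int f\,d\mu_j'+c_j\int f\,d\nu\ge\int f\,d\mu_j .$$

For the remaining $f\in\mathcal Q$ we have $\int f\,d\nu_j=+\infty$, since $f$ is bounded below and $\nu_j\ge c_j\nu$. Now (4) and its equality case give $\delta_{A_j}\prec\nu_j$. □

**Theorem 10.** *Under the hypotheses (H1)–(H5), for every $\varepsilon>0$ problem (2) has a solution $u$ with $\|u-g\|_\infty\le\varepsilon$.*

*Proof.* By (F4), choose a piecewise affine $u_0\in g+W_0^{1,\infty}(\Omega)$ with $\|u_0-g\|_\infty\le\varepsilon/2$, with gradient in a fixed compact subset of $O$, and with $\|\nabla u_0-\nabla g\|_1$ small. By (F1), (F2) and Lemma 4,

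$$\Big|\int f\,d\mu_{u_0}-\int f\,d\mu_g\Big|\le\frac12\Big(\int f\,d\nu-\int f\,d\mu_g\Big)\qquad(f\in\mathcal Q).$$

Hence $\mu_{u_0}\prec\nu$.

We construct maps $u_k\in g+W_0^{1,\infty}(\Omega)$ and successively finer countable partitions $\mathcal G_k$ of $\Omega$, up to null sets, into open sets. Each $G\in\mathcal G_k$ will carry a matrix $A_G$ and a measure $\nu_G$ such that

$$\nabla u_k=A_G\text{ on }G,\qquad\delta_{A_G}\prec\nu_G,\qquad\sum_{G\in\mathcal G_k}|G|\,\nu_G=|\Omega|\,\nu . \tag{6}$$

For $k=0$, group the affine pieces of $u_0$ by their gradient and apply Lemma 9.

Suppose that stage $k-1$ is complete, and let $G\in\mathcal G_{k-1}$. Apply Lemma 8 to $\delta_{A_G}\prec\nu_G$ with error $2^{-k}$, obtaining $\mu^G$. By (F3), there is a piecewise affine $\varphi_G\in W_0^{1,\infty}(G)$ with $\|\varphi_G\|_\infty\le2^{-k-1}\varepsilon$ such that $A_G+\nabla\varphi_G$ has distribution $\mu^G$ on $G$. Put $u_k=u_{k-1}+\sum_G\varphi_G$. Subdivide each $G$ according to the new gradient and apply Lemma 9 to $\mu^G\prec\nu_G$. This gives (6) at stage $k$.

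The gradients stay in $O$, so $u_k$ converges uniformly to some $u\in g+W_0^{1,\infty}(\Omega)$ with $\|u-g\|_\infty\le\varepsilon$. Since $\int_G\nabla\varphi_G=0$, the sequence $(\nabla u_k)$ is a bounded martingale. Thus $\nabla u_k\to\nabla u$ in $L^2$.

The barycenter of $\nu_G$ is $A_G$. Therefore, for $k\ge1$,

$$\sum_{G\in\mathcal G_k}|G|\int|\xi-A_G|^2\,d\nu_G=|\Omega|\int|\xi|^2\,d\nu-\int_\Omega|\nabla u_k|^2\,dx\le2^{-k}|\Omega| .$$

Together with (6), this gives $|\int\phi\,d\mu_{u_k}-\int\phi\,d\nu|\le2^{-k/2}$ for every $1$-Lipschitz $\phi$. Letting $k\to\infty$, we obtain $\mu_u=\nu$. □

The next statement involves only gradient Young measures, and not the cone $\mathcal Q$.

**Corollary 11.** (a) *Let $\nu_0$ be a compactly supported homogeneous gradient Young measure with barycenter $A$. Let $\gamma$ be a radially symmetric probability measure on $\mathbb M$ with finite first moment and unbounded support, for instance a centered isotropic Gaussian of any positive variance. Then $\nu_0*\gamma=\mu_u$ for some $u\in Ax+W_0^{1,1}(\Omega;\mathbb R^m)$.*

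(b) *Let $O$ be an open ball with center $A$. Let $\mathcal X$ be the set of $h\in L^\infty(O)$ with $\operatorname{ess\,inf}h>0$ and $\int_OMh\,d\xi=M(A)$ for all $M\in\mathcal N$. Let $\mathcal Y\subset\mathcal X$ consist of the densities of homogeneous gradient Young measures. Then the interior of $\mathcal Y$ in $\mathcal X$ is dense in $\mathcal Y$, and for every $h$ in this interior, $h\,d\xi=\mu_u$ for some $u\in Ax+W_0^{1,\infty}(\Omega;\mathbb R^m)$.*

*Proof.* We first show that, if $\gamma$ is radially symmetric and its support has outer radius $R\in(0,\infty)$, then

$$\delta_0\prec\gamma\quad\text{relative to the open ball }B_R. \tag{7}$$

Take orthonormal bases $(a_i)$ of $\mathbb R^m$ and $(b_j)$ of $\mathbb R^n$, and use the basis $a_i\otimes b_j$ of $\mathbb M$. By symmetry and (Q2), setting the coordinates to zero one after another does not increase the integral of $f\in\mathcal Q$. Hence $\int f\,d\gamma\ge f(0)$.

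If equality holds, then for $\gamma$-almost every $\xi$, $f$ is affine on the segment joining $\xi$ to its reflection in the first coordinate. Since $\partial B_R\subset\operatorname{supp}\gamma$, continuity shows that $f$ is affine in the direction $a_1\otimes b_1$ throughout $B_R$. This rank-one direction is arbitrary, so (F1) gives (7).

(a) First let $\gamma$ have compact support with a large outer radius $R$, and put $O=\operatorname{supp}\nu_0+B_R$. Then (H1) holds, and $\nu_0*\gamma$ satisfies (H4).

To check (H2), rescale so that $R=1$ and $\operatorname{supp}\nu_0\subset B_\eta$, with $\eta$ small. By compactness, there is $\kappa>0$ such that every unit matrix $e$ admits a basis of unit rank-one matrices with $d_i\cdot e\le-\kappa$. Let $k\in\overline O$ with $|k-e|<2\eta$, and choose $\xi\in\operatorname{supp}\nu_0$ with $|k-\xi|\le1$. If $6\eta\le\kappa$, then $d_i\cdot(k-\xi)\le-\kappa/2$. Thus $|k-\xi+\sum_is_id_i|<1$ whenever $s_i\ge0$ and $0<\sum_is_i<\kappa$. After shortening the $d_i$, this is (H2).

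For large $R$, the set $O$ contains a closed ball containing all gradients of a sequence that generates $\nu_0$. By (7), (F4) and (Q1),

$$\int f\,d(\nu_0*\gamma)\ge\int f\,d\nu_0\ge f(A)\qquad(f\in\mathcal Q).$$

In the case of equality, $f$ is a null Lagrangian on $\xi+B_R$ for $\nu_0$-almost every $\xi$. These balls overlap pairwise and cover $O$. So (H5) holds, and Theorem 10 applies.

A measure $\gamma$ with unbounded support is a countable convex combination of compactly supported radial measures with large outer radii. Realize the corresponding convolutions on disjoint open subsets of $\Omega$ of the appropriate volumes. The sum of the perturbations converges in $W_0^{1,1}$, since the first moment is finite.

(b) Assume $A=0$. Let $h\in\mathcal Y$ and $0<s<1$. The image of $h\,d\xi$ under $\xi\mapsto s\xi$ is a gradient Young measure supported in $s\overline O$. By Müller's truncation theorem [16], a homogeneous gradient Young measure supported in a compact convex set has a generating sequence, with the same affine boundary values, whose gradients approach that set uniformly. So (F4) and (Q1) give $\int f(s\xi)h\,d\xi\ge f(0)$ for $f\in\mathcal Q$. If $f\in L^1(O)$, letting $s\to1$ yields

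$$\int fh\,d\xi\ge f(0).$$

Otherwise the left-hand side is $+\infty$, and the inequality still holds.

Let $h_0$ be the uniform density. An interior point of $\mathcal Y$ has the form $(1-t)h+th_0$ with $h\in\mathcal Y$ and $0<t<1$. By (7) it satisfies (H5), so Theorem 10 applies.

Finally, (7), Lemma 4 and the lower bound in Lemma 2 give

$$\inf_{M\in\mathcal N}\int_O|f-M|\,d\xi\le C\Big(\int fh_0\,d\xi-f(0)\Big)\qquad(f\in\mathcal Q).$$

With Theorem 1, this shows that $h_0$ is an interior point of $\mathcal Y$. Since $\mathcal Y$ is convex, its interior is dense in it. □

**Example 12.** *For $m=n=3$, the strictness in (H5) cannot be omitted, even if $O$ is a ball and $\operatorname{supp}\nu=\overline O$.*

We use a quadratic form from the generalized Choi family of [6]. With indices modulo $3$, let

$$q(\xi)=\sum_i\big(4\xi_{ii}^2+4\xi_{i,i+1}^2+\xi_{i,i+2}^2\big)-3(\operatorname{tr}\xi)^2 .$$

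We claim that $q(x\otimes y)\ge0$. Write $(a,b,c)=(y_1^2,y_2^2,y_3^2)$, normalized by $a+b+c=3$. By the Cauchy–Schwarz inequality, it suffices to show that

$$\frac a{4-c}+\frac b{4-a}+\frac c{4-b}\le1 .$$

This is equivalent to $a^2b+b^2c+c^2a+abc\le4$. By cyclic symmetry we may suppose that $b$ lies between $a$ and $c$. The left-hand side is then at most $b(a+c)^2=b(3-b)^2\le4$.

The form $q$ vanishes at $y\otimes y$ for $y\in\{\pm1\}^3$. It also vanishes at $(1,\pm\sqrt2,0)\otimes(\sqrt2,\pm1,0)$, with equal signs, and at their cyclic shifts. The span of these matrices contains

$$e_{i,i+1}+e_{i+1,i},\qquad e_{i,i+1}+2e_{i+1,i},\qquad e_{ii}+e_{i+1,i+1},$$

so it is all of $\mathbb M$.

Let $O$ be the unit ball. As in Lemma 6, every point of $O$ is an atom of a finite laminate with barycenter $0$ that uses only these directions. Let $\nu$ be a countable convex combination of such laminates with dense atoms. Then $\int f\,d\nu\ge f(0)$ for all $f\in\mathcal Q$, and $\int q\,d\nu=0$.

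Suppose that $\mu_u=\nu$ with $u\in W_0^{1,\infty}(\Omega)$. By Plancherel's theorem, $q(\operatorname{Re}\hat u(y)\otimes y)$ and $q(\operatorname{Im}\hat u(y)\otimes y)$ vanish for all $y$. But $q(x\otimes e_1)=x_1^2+x_2^2+4x_3^2$ is positive definite, so $\hat u=0$ near $e_1$. Since $\hat u$ is analytic, $u=0$, a contradiction.

## 4. Scalar functions and the minimax problem

Now let $m=1$. For $1\le p<\infty$, let $\mathcal P_p$ be the set of probability measures on $\mathbb R^n$ with finite $p$-th moment. We call a measure *spanning* if it is not carried by an affine hyperplane, and *admissible* if it is spanning or a Dirac mass.

For affine data the answer is a reformulation of Minkowski's theorem [18, Chapter 8]. That theorem states that a finite measure on the sphere, with barycenter zero and not carried by a great subsphere, is the surface area measure of a convex body, unique up to translation.

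**Lemma 13.** *Let $\nu\in\mathcal P_p$ have barycenter $a$. There is $u\in a\cdot x+W_0^{1,p}(\Omega)$ with $\mu_u=\nu$ if and only if $\nu$ is admissible. In that case, for any $\varepsilon>0$, one can have $0\le u-a\cdot x\le\varepsilon$.*

*Proof.* Assume $a=0$. If $e\cdot\nabla u=0$ for some $e\ne0$, the extension of $u$ by zero is constant in the direction $e$. Hence $u=0$. This proves necessity.

Let $\nu$ be spanning. Add the images of $\sqrt{1+|\xi|^2}\,\nu$ under the two maps

$$\xi\mapsto\frac{(-\xi,\pm1)}{\sqrt{1+|\xi|^2}}\in\mathbb S^n .$$

The sum satisfies the assumptions of Minkowski's theorem. By uniqueness, the corresponding body with centroid $0$ is symmetric in the last coordinate. It therefore has the form $\{(x,t):x\in\overline D,\ |t|\le\varphi(x)\}$, with $D$ open and convex and $\varphi\ge0$ concave and bounded.

The area formula gives $|D|=1$ and shows that $\nabla\varphi$ has distribution $\nu$. The equator has no mass, so the vertical part of the boundary has zero area. Thus $\varphi$ has zero trace, and $\varphi\in W_0^{1,p}(D)$. Now apply (F3). □

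For general data we combine this lemma with the pyramids used in [5], [11], [20].

**Theorem 14.** *Let $v\in W^{1,p}(\Omega)$ be continuous and differentiable almost everywhere. Let $(\nu_x)$ be a measurable family of admissible measures with barycenters $\nabla v(x)$ and $\int_\Omega\int|\xi|^p\,d\nu_x\,dx<\infty$. For every $\varepsilon>0$ there is $u\in v+W_0^{1,p}(\Omega)$ such that*

$$v\le u\le v+\varepsilon,\qquad\mu_u=\frac1{|\Omega|}\int_\Omega\nu_x\,dx .$$

*Proof.* Let $U$ be the set where $\nu_x$ is spanning. Almost every $x_0\in U$ is a point of differentiability of $v$ and a Lebesgue point of $x\mapsto\int h\,d\nu_x$ for all $h\in C_c(\mathbb R^n)$. Fix such a point.

Choose $h_0,\dots,h_n\in C_c(\mathbb R^n)$ so that the vectors $\int h_i(\xi)(1,\xi)\,d\nu_{x_0}$ form a basis of $\mathbb R^{n+1}$. This remains true, with a uniform bound on the inverse, for all $\sigma$ in a weak neighbourhood of $\nu_{x_0}$. Each such $\sigma$ is spanning and admits a linear map $z\mapsto h^z\in\operatorname{span}\{h_i\}$ with

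$$\int h^z\,d\sigma=0,\qquad\int\xi\,h^z\,d\sigma=z,\qquad|h^z|\le\tfrac12\ \text{ if }|z|\le2\delta .$$

Here $\delta>0$ does not depend on $\sigma$.

Define

$$P_r(x)=v(x_0)+\nabla v(x_0)\cdot(x-x_0)+\delta\,(r-|x-x_0|_\infty),$$

and let $E=\{x:|x-x_0|_\infty<2r,\ P_r(x)>v(x)\}$. For small $r$, this open set lies between the cubes of radii $r/2$ and $3r/2$ about $x_0$. Also $|\partial E|=0$, except for countably many $r$. The measure $\sigma=|E|^{-1}\int_E\nu_x\,dx$ lies in the neighbourhood above when $r$ is small.

Up to a null set, $E$ splits into $2n$ open sets $E_i$ on which $\nabla P_r$ has a constant value $a_i$. Since $P_r=v$ on $\partial E$, the barycenter of $\sigma$ is $\bar a=\sum_i|E_i|a_i/|E|$. In particular, $|a_i-\bar a|\le2\delta$.

The probability measures $\sigma_i=(1+h^{a_i-\bar a})\sigma$ are spanning and have barycenters $a_i$. By linearity, $\sum_i|E_i|\sigma_i=|E|\sigma$. Replace $v$ by $P_r$ on $E$, and apply Lemma 13 to $\sigma_i$ on each $E_i$. For small $r$, this modification raises $v$ by at most $\varepsilon$ and has gradient distribution $\sigma$ on $E$.

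By Vitali's theorem, countably many disjoint sets $\overline E$ cover almost all of $U$. Make the modification in each of them. The sum converges in $W_0^{1,p}(\Omega)$ by the moment assumption. Outside these sets, $\nu_x=\delta_{\nabla v(x)}$ almost everywhere, so the result has the required distribution. □

We return to (1), under one more hypothesis.

**(H6)** $\Lambda$ is a nonempty compact metric space, $L:\Lambda\times\mathbb R^n\to\mathbb R$ is continuous, and $c_1|\xi|^p-c_2\le L(\lambda,\xi)\le c_2(1+|\xi|^p)$, with $1<p<\infty$ and $c_1,c_2>0$.

The data are $b\in C(\Lambda)$, $g\in W^{1,p}(\Omega)$ and an obstacle $\psi$, which is Lipschitz or identically $-\infty$. We assume that $K=\{u\in g+W_0^{1,p}(\Omega):u\ge\psi\}$ is nonempty. With

$$\Phi(\nu)=\max_{\lambda\in\Lambda}\Big\{\int L(\lambda,\xi)\,d\nu(\xi)-b(\lambda)\Big\},$$

the problem is

$$\Phi(\mu_u)\to\min,\qquad u\in K. \tag{8}$$

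**Theorem 15.** *Assume (H6).*

(i) *Let $g(x)=a\cdot x$ and $\psi\equiv-\infty$. Then (8) has a solution if and only if $\Phi$ has an admissible minimizer among the measures in $\mathcal P_p$ with barycenter $a$.*

(ii) *Problem (8) has a solution for all data $b,g,\psi$ if and only if, for every $\nu\in\mathcal P_p$, there is an admissible $\nu'\in\mathcal P_p$ with the same barycenter such that*

$$\int L(\lambda,\cdot)\,d\nu'\le\int L(\lambda,\cdot)\,d\nu\qquad\text{for all }\lambda\in\Lambda. \tag{9}$$

*Proof.* (i) By Lemma 13, the distributions of the competitors are exactly the admissible measures in $\mathcal P_p$ with barycenter $a$. Any measure with this barycenter becomes admissible when mixed with an arbitrarily small multiple of a spanning one. So restricting $\Phi$ to admissible measures does not change its infimum.

(ii) For necessity, given $\nu$, take $b(\lambda)=\int L(\lambda,\cdot)\,d\nu$, no obstacle, and the affine datum given by the barycenter of $\nu$. By (i), there is an admissible $\nu'$ with $\Phi(\nu')\le\Phi(\nu)=0$. This is (9).

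For sufficiency, minimize $\Phi(|\Omega|^{-1}\int_\Omega\nu_x\,dx)$ over all $v\in K$ and all measurable families $(\nu_x)$ with barycenters $\nabla v(x)$ and integrable $p$-th moments. A minimizing sequence has bounded $p$-th moments. Since $p>1$, the compactness of Young measures and lower semicontinuity give a minimizer $(v,(\nu_x))$. Its value is at most the infimum in (8).

As in [20], we show that $v$ is differentiable almost everywhere. Let $\varphi\in W^{1,p}(\Omega)$ have compact support $E$, and put $w=\max(v+\varphi,\psi)\in K$. Replacing $\nu_x$ by $\delta_{\nabla w(x)}$ on $E$ cannot strictly decrease the integral for every $\lambda$. By (H6) and Jensen's inequality,

$$\int_E(1+|\nabla v|^p)\,dx\le Q\int_E(1+|\nabla(v+\varphi)|^p)\,dx ,$$

with $Q$ independent of $\varphi$. Thus $v$ is a quasi-minimizer. By [12] and scaling, it is continuous and satisfies

$$\sup_{B_r(x)}|v-t|\le C\Big(r^{-n}\int_{B_{2r}(x)}|v-t|^p\Big)^{1/p}+Cr$$

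for all $t\in\mathbb R$ and $B_{2r}(x)\Subset\Omega$. By Poincaré's inequality, $\operatorname{osc}_{B_r(x)}v=O(r)$ at every Lebesgue point of $|\nabla v|^p$. Stepanov's theorem now gives differentiability almost everywhere.

The pairs $(\nu,\nu')$ allowed in (ii) form a Borel subset of $\mathcal P_p\times\mathcal P_p$. The von Neumann selection theorem therefore gives a measurable family of admissible measures $\nu_x'$, with barycenters $\nabla v(x)$, satisfying (9) relative to $\nu_x$. By (H6), their $p$-th moments are integrable.

Theorem 14 gives $u\in v+W_0^{1,p}(\Omega)$ with $u\ge v\ge\psi$ and $\mu_u=|\Omega|^{-1}\int_\Omega\nu_x'\,dx$. Then $u\in K$, and $\Phi(\mu_u)$ does not exceed the infimum in (8). □

*Remark.* Suppose also that $\partial_\xi L$ exists, is continuous, and satisfies $|\partial_\xi L|\le c_2(1+|\xi|^{p-1})$. Let $P(u)$ be the set of parameters at which the maximum in $\Phi(\mu_u)$ is attained. Every solution of (8) then solves the parametric variational inequality

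$$\sup_{\lambda\in P(u)}\int_\Omega\partial_\xi L(\lambda,\nabla u)\cdot\nabla(w-u)\,dx\ge0\qquad\text{for all }w\in K .$$

Indeed, let $u_t=u+t(w-u)$ and $\lambda_t\in P(u_t)$. Minimality gives $\int_\Omega L(\lambda_t,\nabla u_t)\ge\int_\Omega L(\lambda_t,\nabla u)$. Divide by $t$ and let $t\downarrow0$ along a sequence for which $\lambda_t$ converges; the limit belongs to $P(u)$. Thus, under condition (9), this inequality of the type studied in [13] is solvable without any monotonicity assumption.
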